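\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\lr}[2]{\mathtt{letrec}~#1~\mathtt{in}~#2}
\newcommand{\env}{\mathit{env}}
\newcommand{\FA}{\mathit{FA}}
\newcommand{\Match}{\mathrm{Match}}
\newcommand{\rt}{\mathit{root}}

\title{Nominal Matching with Recursive Let:\\ Hardness for One Variable Occurrence and\\ a Trichotomy for Fixed Environment-Linear Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nominal matching with recursive let is known to be graph-isomorphism-hard when the pattern has one variable occurrence and the target is garbage-free. We show that this case is already NP-complete. We then fix the pattern, as one does when applying a given program transformation, and let the target range over an unbounded signature. For satisfiable patterns in which no environment variable is repeated, we prove a trichotomy. Matching is polynomial if no expression variable is repeated either. Otherwise it is graph-isomorphism-complete if the occurrences of each variable are connected in the scope tree of the pattern, and NP-complete if they are not. All these patterns can be matched in polynomial time against targets with at most one garbage binding per letrec, whereas two garbage bindings suffice for NP-hardness. For fixed patterns that may repeat environment variables, we determine which are polynomial, assuming that graph isomorphism is not.
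\end{abstract}

\noindent\textbf{Keywords:} nominal matching, recursive let, environment variables, graph isomorphism, data complexity

\section{Introduction}

Matching asks whether the variables of a pattern can be instantiated so that it becomes equal to a given target. It is the operation that finds a redex when a rewrite rule is applied. Nominal matching does this modulo $\alpha$-equivalence, and for expressions with ordinary binders it takes polynomial time \cite{UPG,CF}. Functional core languages also have a recursive let, whose bindings are unordered. Schmidt-Schau\ss, Kutsia, Levy, Villaret and Kutz \cite{SKLVK} extended nominal unification and matching to this construct. They proved that matching is NP-complete, and that it stays in NP when patterns contain atom variables and variables for parts of environments.

Their lower bounds leave room for two improvements. First, their NP-hardness proof uses many variables. For a single variable occurrence and a garbage-free target they show only hardness for graph isomorphism (GI), so a quasipolynomial algorithm \cite{Babai} is not excluded. Second, both hardness proofs let the pattern grow with the input. In the intended application, the pattern is the left-hand side of a fixed transformation and only the program grows. One would like to know which transformations can be applied efficiently.

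We rule out the first improvement, unless all of NP has quasipolynomial algorithms. We determine the extent of the second for all patterns that do not repeat an environment variable.

\medskip\noindent\emph{Related Work:}
Schmidt-Schau\ss, Rau and Sabel \cite{SRS} showed that $\alpha$-equivalence of letrec-expressions is GI-complete, and polynomial without garbage. Our treatment of targets with little garbage uses their idea of ordering bindings by a traversal; see also \cite[Sec.~8]{SKLVK}. Unification with environment variables is studied for syntactic equality in \cite{SS} and modulo $\alpha$-equivalence in \cite{SK}. Cheney \cite{Cheney} proved NP-hardness of matching up to a permutation of atoms. In these three works, the expressions containing variables are part of the input. Fixing the pattern corresponds to data complexity in the sense of Vardi \cite{Vardi}.

Lubiw \cite{Lubiw} proved that graph isomorphism becomes NP-complete when some images are forbidden; see also \cite{KKZ}. Our reductions rest on this phenomenon. What we add is that the scoping rules of letrec forbid images by themselves. The gadget is a translation gadget in the style of Cai, F\"urer and Immerman \cite{CFI}. Our connectedness condition is the one that defines join trees of database schemes \cite{BFMY}.

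\medskip\noindent\emph{Results:}
We use the semantics of \cite{SKLVK}, in which instantiation may capture atoms, and assume an unlimited supply of function symbols. Matching with one variable occurrence and a garbage-free target is NP-complete (Theorem~\ref{thm:one}). If no binder of the pattern shadows another, one occurrence is GI-complete and two are NP-complete (Theorem~\ref{thm:shadow}).

For every fixed satisfiable pattern without repeated environment variables, matching is polynomial, GI-complete or NP-complete, according to a syntactic criterion (Theorem~\ref{thm:trichotomy}). For example,
\[
 (\lr{E}{X},\ \lr{F}{X})
\]
has an NP-complete matching problem. For this pattern, NP-hardness starts at exactly two garbage bindings per letrec of the target (Theorem~\ref{thm:garbage}). Finally, an arbitrary fixed satisfiable pattern is polynomial if it becomes linear after deleting superfluous environment variables, and GI-hard otherwise (Theorem~\ref{thm:all}).

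\medskip\noindent\emph{Structure of the paper.}
Sec.~\ref{sec:intuitions} gives some intuitions. Sec.~\ref{sec:language} fixes the language and the gadget. Sec.~\ref{sec:one} treats patterns with one variable. Secs.~\ref{sec:upper} and~\ref{sec:lower} contain the algorithms and the lower bounds for fixed patterns. Sec.~\ref{sec:garbage} considers garbage, Sec.~\ref{sec:repeated} considers repeated environment variables, and Sec.~\ref{sec:conclusion} concludes.

\section{Some intuitions}\label{sec:intuitions}

An environment can have many symmetries, and matching two environments means choosing one of them. The difficulty arises when scoping excludes some choices. Consider the pattern and target
\[
 \lr{a.0;\,b.0}{\lambda a.X}
 \qquad\text{and}\qquad
 \lr{a.0;\,b.0}{\lambda d.a}.
\]
No instance of $X$ can refer to the outer $a$, which is shadowed. So the two bindings must be exchanged, and $X\mapsto b$ is the solution. With many shadowed atoms, we are asking for a symmetry $g$ that moves a given set $S$ off itself, that is, $g(S)\cap S=\emptyset$. This can express graph colouring.

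A fixed pattern can ask the same question through environment variables. Let the pattern be $(\lr{E}{X},\lr{F}{X})$. Let the target contain two copies of one expression, where a set $S_1$ of atoms is free in the first copy, a disjoint set $S_2$ is free in the second, and the other atoms are bound locally. The value of $X$ has to contain both $S_1$ and $S_2$, with $E$ capturing $S_2$ and $F$ capturing $S_1$. So the copies must be superimposed in such a way that $S_1$ avoids $S_2$.

If we add a third component $X$ to this pattern, the target reveals the value of $X$. The two letrecs can then be checked independently, and the problem drops to GI.

\section{Expressions, patterns and symmetries}\label{sec:language}

\subsection{Preliminaries}

Ground expressions are given by
\[
 t ::= a \mid \lambda a.t \mid f(t_1,\ldots,t_n) \mid \lr{a_1.t_1;\ldots;a_n.t_n}{t},
\]
where $a,a_i$ are atoms and $n\ge 0$. The binders $a_i$ of an environment are distinct, and their scope is the whole letrec. There are infinitely many function symbols of each arity, including a constant $0$ and tuple symbols. The set of free atoms of $t$ is $\FA(t)$. A binding is \emph{garbage} if it cannot be reached from the in-expression of its letrec by following references to the binders of that letrec.

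Finite permutations $g$ of atoms act on all atoms of an expression, written $g\cdot t$. As in \cite[Sec.~3]{SKLVK}, $t\sim t'$ denotes equality up to renaming of bound atoms and reordering of bindings. Equivalently, there is a \emph{correspondence} between $t$ and $t'$. This is an isomorphism of syntax trees, with unordered bindings, that preserves symbols, free atoms, and the references from bound atoms to their binders. We use the following facts.
\begin{enumerate}
\item[(F1)] The relation $\sim$ is a congruence and is preserved by permutations. If $g$ and $g'$ agree on $\FA(t)$, then $g\cdot t\sim g'\cdot t$.
\item[(F2)] A correspondence between $t$ and $t'$ induces a \emph{naming} $\nu$. It maps each binder of $t$ to the atom of its counterpart and each free atom of $t$ to itself. For every subexpression $u$ of $t$, the naming is injective on $\FA(u)$, and the counterpart of $u$ is $\alpha$-equivalent to $u$ with its free atoms renamed by $\nu$.
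\item[(F3)] Deciding $\sim$ is GI-complete \cite{SRS}, also for closed expressions. Conjunctions and disjunctions of polynomially many GI instances reduce to a single GI instance \cite{KST}.
\end{enumerate}
All reductions are polynomial-time many-one reductions.

Patterns are the expressions of the language \textit{LRLXAE} of \cite[Sec.~10]{SKLVK}. They may contain suspensions $\pi\cdot X$ of expression variables, where $\pi$ is a product of swappings. They may contain atom variables, possibly under swappings, wherever atoms are allowed. Environment variables $E,F$ may stand among the bindings of a letrec, and denote possibly empty environments. A variable is \emph{repeated} if it occurs more than once in the pattern.

A pattern $s$ comes with a finite set $\nabla$ of freshness constraints $V\# e$. Here $V$ is an atom or atom variable, $e$ has no environment variables, and all variables occur in $s$. Substitution is textual and may capture atoms. A ground substitution $\sigma$ is \emph{admissible} if it satisfies $\nabla$ and produces no environment with two equal binders. The pattern is \emph{satisfiable} if it has an admissible substitution.

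\begin{definition}
A ground \emph{target} $t$ \emph{matches} $(s,\nabla)$ if $s\sigma\sim t$ for some admissible $\sigma$. The problem $\Match(s,\nabla)$ is to decide this when only $t$ is the input. We omit $\nabla$ if it is empty.
\end{definition}

Matching is in NP even when the pattern is part of the input \cite[Sec.~10]{SKLVK}. So for NP-completeness we only have to prove hardness.

\subsection{Colourings as symmetries}\label{sec:gadget}

We reduce from 4-colourability \cite{GJ}, with colours in the group $K=\mathbb Z_2\times\mathbb Z_2$. Let $G$ be a graph with edges $e_1,\ldots,e_m$ and without isolated vertices. Let $D$ consist of atoms $a_{x,c}$ and $a_{e,c}$ for all vertices $x$, edges $e$ and $c\in K$. Put
\[
 S=\{a_{e,0}\mid e\text{ is an edge}\}.
\]
For an arbitrary colouring $\chi$ of the vertices, define a permutation $g_\chi$ of $D$ by
\[
 g_\chi(a_{x,c})=a_{x,\,c+\chi(x)},\qquad
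 g_\chi(a_{e,c})=a_{e,\,c+\chi(x)+\chi(y)}\quad\text{for } e=\{x,y\}.
\]
It fixes $a_{e,0}$ if $e$ is monochromatic, and otherwise moves $a_{e,0}$ out of $S$.

For $e=\{x,y\}$, let $r_e$ be a new symbol $f_e$ applied to the twelve atoms $a_{x,c},a_{y,c},a_{e,c}$ in some order. Let $R_e$ be the set of the sixteen expressions $g_\chi\cdot r_e$.

\begin{lemma}\label{lem:gadget}
Every $g_\chi$ permutes every $R_e$. Conversely, if $g\cdot r_e\in R_e$ for all $e$, then $g$ agrees on $D$ with some $g_\chi$.
\end{lemma}
\begin{proof}
The first claim follows from $g_\chi g_{\chi'}=g_{\chi+\chi'}$. For the second, $g$ agrees on the atoms of $r_e$ with some $g_{\chi_e}$. For $x\in e$ we have $g(a_{x,0})=a_{x,\chi_e(x)}$, so $\chi_e(x)$ does not depend on $e$. These values define $\chi$.
\end{proof}

We need the gadget in two forms. The first is an environment. Take a set $B$ of new atoms $b_r$, one for each $r\in\bigcup_e R_e$. Let $\env_G$ consist of the bindings $a.0$ for $a\in D$ and $b_r.r$ for $b_r\in B$. A \emph{symmetry} of an environment is a permutation of its binders that maps its set of bindings to itself. If the right-hand sides in $\env$ contain no binders, then by the definition of $\sim$,
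\begin{equation}\label{eq:sym}
 \lr{\env}{p}\ \sim\ \lr{\env}{q}
 \quad\Longleftrightarrow\quad
 p\sim g\cdot q\ \text{ for a symmetry $g$ of $\env$.}
\end{equation}
By Lemma~\ref{lem:gadget}, the symmetries of $\env_G$ are exactly the $g_\chi$, extended by $b_r\mapsto b_{g_\chi\cdot r}$.

The second form is an expression. It is built from the unordered pair
\[
 \langle p,q\rangle\ :=\ \lr{d.p;\,d'.q}{0}\qquad(d,d'\text{ new}),
\]
which is the example of a nontrivial fixpoint in \cite[Sec.~3]{SKLVK}.

\begin{lemma}\label{lem:u}
One can construct in polynomial time an expression $u_G$ with $\FA(u_G)=D$ such that $g\cdot u_G\sim u_G$ holds iff $g$ agrees on $D$ with some $g_\chi$. Every letrec in $u_G$ has two bindings.
\end{lemma}
\begin{proof}
Fix an edge $e$. The restrictions of the $g_\chi$ to the atoms of $r_e$ form a group generated by four commuting involutions $\gamma_1,\ldots,\gamma_4$. Put
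\[
 p_{e,0}=r_e,\qquad p_{e,i}=\langle p_{e,i-1},\ \gamma_i\cdot p_{e,i-1}\rangle,\qquad
 u_G=(p_{e_1,4},\ldots,p_{e_m,4}).
\]
By induction, $p_{e,i}$ is invariant up to $\sim$ under $\gamma_1,\ldots,\gamma_i$: the last one exchanges the two components, and the others preserve each component. Hence $g_\chi\cdot u_G\sim u_G$. The subexpressions of $u_G$ with head $f_e$ are the elements of $R_e$. So $g\cdot u_G\sim u_G$ implies $g\cdot r_e\in R_e$ for all $e$, and Lemma~\ref{lem:gadget} applies.
\end{proof}

\section{NP-hardness of matching with one variable occurrence}\label{sec:one}

In this section the pattern is part of the input. It has no atom variables, environment variables or freshness constraints. For $c\in K$, let $q_c$ be the tuple that lists $a_{e_1,c},\ldots,a_{e_m,c}$ and then all atoms of $B$.

\begin{theorem}\label{thm:one}
Nominal letrec matching is NP-complete for patterns with a single variable occurrence and garbage-free targets. This holds even if pattern and target contain one letrec each and no swappings.
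\end{theorem}
\begin{proof}
With new atoms $d_1,\ldots,d_m$, let
\begin{align*}
 s&=\lr{\env_G}{\lambda a_{e_1,0}.\cdots\lambda a_{e_m,0}.X},\\
 t&=\lr{\env_G}{\lambda d_1.\cdots\lambda d_m.q_0}.
\end{align*}
The target is garbage-free, since $q_0$ mentions all of $B$ and the bindings of $B$ mention all of $D$. By \eqref{eq:sym}, $s\sigma\sim t$ holds iff for some $\chi$,
\[
 \lambda a_{e_1,0}.\cdots\lambda a_{e_m,0}.X\sigma\ \sim\ \lambda d_1.\cdots\lambda d_m.(g_\chi\cdot q_0).
\]
All atoms of $g_\chi(S)$ are free on the right, and no atom of $S$ is free on the left. So this equivalence implies $g_\chi(S)\cap S=\emptyset$, which says that $\chi$ is proper. Conversely, if $\chi$ is proper, put $X\sigma=g_\chi\cdot q_0$. Then all abstractions on both sides are vacuous, and the equivalence holds.
\end{proof}

The text of \cite[Sec.~7]{SKLVK} speaks of GI-completeness, although the theorem stated there asserts only hardness. By Theorem~\ref{thm:one}, completeness fails unless GI is NP-complete. It does hold under a restriction. Call a pattern \emph{shadow-free} if no binder lies in the scope of another binder of the same atom.

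\begin{theorem}\label{thm:shadow}
For shadow-free patterns with a single variable, matching is GI-complete if the variable occurs once, and NP-complete if it occurs twice. Both statements also hold for garbage-free targets.
\end{theorem}
\begin{proof}
\emph{One occurrence.} The GI-hardness proof in \cite[Sec.~7]{SKLVK} uses a shadow-free pattern and a garbage-free target. For the upper bound, write $s=C[\pi\cdot X]$ and let $W$ be the set of atoms that $C$ binds at its hole. Rename $t$ so that its binders are distinct from each other and from its free atoms. Let $\square$ be a new constant. We claim that $t$ matches iff $t=C'[u]$ for some $C'$ and $u$ with
\[
 C[\square]\sim C'[\square]\qquad\text{and}\qquad W\cap\FA(u)\cap\FA(t)=\emptyset.
\]
Given a match, take for $u$ the counterpart of the instance of $\pi\cdot X$. Conversely, a correspondence of the contexts maps the binders in scope at the hole of $C'$ bijectively to those at the hole of $C$. The latter have distinct names, and none of these is in $\FA(u)\cap\FA(t)$. So we can rename the free atoms of $u$ accordingly and obtain $u'$ with $C[u']\sim t$. Put $X\sigma=\pi^{-1}\cdot u'$. This proves the claim, and (F3) gives the reduction to GI.

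\emph{Two occurrences.} Let $c\mapsto c^+$ be a cyclic permutation of the three nonzero elements of $K$, and fix $c_1\neq 0$. Let $\env'$ consist of $b.0$ for $b\in B$, and of $a_{e,c}.a_{e,c^+}$ for all edges $e$ and $c\ne 0$. Put
\begin{align*}
 s&=(\lr{\env_G}{X},\ \lr{\env'}{X}),\\
 t&=(\lr{\env_G}{q_0},\ \lr{\env'}{q_{c_1}}).
\end{align*}
The pattern is shadow-free, and the target is closed and garbage-free. The first components match iff $X\sigma=g_\chi\cdot q_0$ for some $\chi$. If $e$ is monochromatic, this value contains $a_{e,0}$, which $\env'$ does not bind, so the second components do not match. If $\chi$ is proper, $g_\chi\cdot q_0$ arises from $q_{c_1}$ by rotating the three-cycles of $\env'$ and permuting $B$. This is a symmetry of $\env'$, so the second components match.
\end{proof}

\section{Matching a fixed pattern}\label{sec:upper}

\subsection{The scope tree}

\begin{definition}
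A pattern is \emph{environment-linear} if no environment variable is repeated. A letrec of a pattern is \emph{open} if an environment variable stands among its bindings.

The \emph{scope} of a position is the innermost open letrec properly containing it, or an extra node $\rt$ if there is none. The \emph{scope tree} $T$ consists of $\rt$ and the open letrecs. The parent of an open letrec is its scope. An expression variable is \emph{connected} if the scopes of its occurrences induce a connected subgraph of $T$.
\end{definition}

\begin{theorem}\label{thm:trichotomy}
Let $(s,\nabla)$ be satisfiable and environment-linear. Then $\Match(s,\nabla)$ is
\begin{enumerate}
\item in P, if no expression variable is repeated;
\item GI-complete, if some expression variable is repeated and all are connected;
\item NP-complete, if some expression variable is not connected.
\end{enumerate}
\end{theorem}

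In particular, atom variables, swappings and freshness constraints do not affect the class of a satisfiable pattern.

\begin{example}
The first pattern below is the left-hand side of the rule that merges environments. The second detects a common subexpression in two nested environments.
\[
\begin{array}{l@{\qquad}l}
 \lr{E}{\lr{F}{X}} & \text{in P}\\
 \lr{a.X;E}{\lr{b.X;F}{Y}} & \text{GI-complete}\\
 (\lr{E}{X},\ \lr{F}{X},\ X) & \text{GI-complete}\\
 (\lr{E}{X},\ \lr{F}{X}) & \text{NP-complete}\\
 (X,\ \lr{E}{\lr{F}{X}}) & \text{NP-complete}
\end{array}
\]
\end{example}

We prove the upper bounds in this section and the lower bounds in the next.

\subsection{Preparations}

Let $s$ be environment-linear. Several environment variables in one letrec can be merged, so we assume that each open letrec $w$ has exactly one, called $E_w$.

Atom variables can be removed as follows. A permutation that fixes $\FA(t)$ and the atoms of $(s,\nabla)$ pointwise maps solutions to solutions. So the only values we need to try are these atoms and a constant number of new ones. This gives polynomially many patterns of constant size. For the rest of this section, $(s,\nabla)$ is one of them and $M$ is its set of atoms.

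Let $s^\circ$ arise from $s$ by renaming the occurrences of each expression variable $X$ to distinct variables $X_1,X_2,\ldots$. Write $v(X_i)$ for the scope of $X_i$, and $s^\circ_w$ for the subpattern at the open letrec $w$.

\begin{definition}
Let $s^\circ\theta$ be a ground expression. A family $g=(g_v)_{v\in T}$ of permutations is \emph{coherent} for $\theta$ if every $g_v$ fixes $M$ pointwise, $g_{\rt}$ is the identity, and $g_w$ agrees with $g_v$ on $\FA(s^\circ_w\theta)$ whenever $v$ is the parent of $w$. We then define $\theta^g$ by
\[
 X_i\mapsto g_{v(X_i)}\cdot X_i\theta,\qquad E_w\mapsto g_w\cdot E_w\theta.
\]
\end{definition}

\begin{lemma}\label{lem:coherent}
If $g$ is coherent for $\theta$, then $s^\circ\theta^g\sim s^\circ\theta$, and the inverses $g_v^{-1}$ form a coherent family for $\theta^g$.
\end{lemma}
\begin{proof}
We show by induction that $e\theta^g\sim g_v\cdot e\theta$ for every subpattern $e$ of $s^\circ$ with scope $v$. Since $g_v$ fixes $M$, it commutes with the swappings of the pattern and fixes its atoms and explicit binders. This settles all cases except that of an open letrec $w$. There the induction hypothesis and the definition of $E_w\theta^g$ give $e\theta^g\sim g_w\cdot e\theta$, and the binders remain distinct. By coherence and (F1), $g_w\cdot e\theta\sim g_v\cdot e\theta$.

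It follows that $\FA(s^\circ_w\theta^g)=g_v(\FA(s^\circ_w\theta))$. On this set $g_w^{-1}$ and $g_v^{-1}$ agree.
\end{proof}

\begin{lemma}\label{lem:candidates}
Given $t$, one can list in polynomial time substitutions $\theta$ with $s^\circ\theta\sim t$, called \emph{candidates}, with the following property. The target $t$ matches iff there are a candidate $\theta$ and a coherent family $g$ for it such that
\begin{enumerate}
\item[(C1)] $g_{v(X_i)}\cdot X_i\theta\sim g_{v(X_j)}\cdot X_j\theta$ for all occurrences $X_i,X_j$ of the same variable, and
\item[(C2)] $\nabla$ holds when each $X$ is replaced by $X_1\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The truth of $\nabla$ depends only on which atoms of $M$ are free in the values of the variables. Permutations fixing $M$ do not change this. So if $s^\circ\theta\sim t$ and (C1) and (C2) hold, then $X\mapsto X_1\theta^g$, $E_w\mapsto E_w\theta^g$ is a solution by Lemma~\ref{lem:coherent}.

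Call $\theta$ \emph{normal} if $s^\circ\theta\sim t$ and the binders outside $M$ of all the environments $E_w\theta$ are pairwise distinct and not free in $t$. Let $\sigma$ be a solution, regarded as a substitution for $s^\circ$. Going down the scope tree, choose a coherent family $\eta$ for $\sigma$ such that $\eta_w$ maps the binders of $E_w\sigma$ outside $M$ to new atoms. This is possible because these binders are not in $M\cup\FA(s^\circ_w\sigma)$. By Lemma~\ref{lem:coherent}, $\theta=\sigma^\eta$ is normal, and it satisfies (C1) and (C2) with the inverse family.

It remains to enumerate normal substitutions. A correspondence between $s^\circ\theta$ and $t$ determines
\begin{itemize}
\item the counterpart in $t$ of each position of $s$, and
\item for each $w$ and $a\in M$, the counterpart of the binder $a$ of $E_w\theta$, if there is such a binder.
\end{itemize}
These data determine a normal $\theta$ up to $\alpha$-conversion of the expressions it contains, and up to the names of the remaining binders of the $E_w\theta$. A change of these names is a permutation fixing $M\cup\FA(t)$. It does not affect whether a suitable family exists, since we can conjugate the family.

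As the pattern has constant size, there are polynomially many choices of data. For each choice, rename the binders of $t$ as prescribed, using new names elsewhere, and read off $\theta$. Discard the choice if the shapes disagree, or if the renaming causes a capture or two equal binders in one environment.
\end{proof}

\subsection{The upper bounds}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:trichotomy}]
If no expression variable is repeated, the family of identities satisfies (C1). It suffices to test (C2) for every candidate.

Now let all expression variables be connected, and fix a candidate $\theta$ satisfying (C2). By connectedness and transitivity, it suffices to require (C1) for occurrences whose scopes are equal or adjacent. For equal scopes it says $X_i\theta\sim X_j\theta$, which is a GI instance.

For $w$ with parent $v$, put $\delta_w=g_v^{-1}g_w$. Since $T$ is a tree, coherent families correspond bijectively to families $(\delta_w)_{w\neq\rt}$ in which $\delta_w$ fixes $N_w=M\cup\FA(s^\circ_w\theta)$ pointwise. The conditions for the adjacent scopes $w$ and $v$ read
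\[
 \delta_w\cdot X_i\theta\sim X_j\theta
 \qquad\text{for all $X,i,j$ with } v(X_i)=w,\ v(X_j)=v.
\]
They involve $\delta_w$ alone. Collecting them in tuples gives a single condition $\delta_w\cdot p\sim q$.

This condition is a GI instance too. Take the syntax graphs of $p$ and $q$, with one vertex for each binder and each free atom, joined to its occurrences. Use colours to record symbols and argument positions. Give each free atom in $N_w$ its own colour, and all other free atoms one common colour. An isomorphism induces a bijection $\FA(p)\to\FA(q)$, which extends to a suitable $\delta_w$. Conversely, a suitable $\delta_w$ yields an isomorphism.

So matching is a disjunction over the candidates of conjunctions of GI instances, and (F3) applies.
\end{proof}

\section{Hardness of fixed patterns}\label{sec:lower}

A pattern may fit a target in unintended ways, since its explicit bindings can be permuted or matched with bindings meant for an environment variable. We first control this by a counting argument.

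\subsection{Marked targets}

Let $(s,\nabla)$ be satisfiable. Fix the values that some admissible substitution gives to the atom variables. Let $(s_0,\nabla_0)$ be the result of inserting these values, and let $M$ be its set of atoms. Removing free atoms cannot violate a freshness constraint. Hence $\nabla_0$ holds whenever the values of the expression variables have no free atoms in $M$.

A \emph{marked target} arises from $s_0$ by instantiating each variable occurrence separately. Every inserted expression, and every right-hand side of an inserted binding, must have as its head a function symbol that does not occur in $s$. We call these subexpressions \emph{blocks}. The next lemma concerns solutions for $s$ itself, which may give other values to the atom variables.

\begin{lemma}\label{lem:marked}
Let $t$ be a marked target, and fix a correspondence between $s\sigma$ and $t$.
\begin{enumerate}
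\item The expression nodes written in $s$, other than suspensions of expression variables, correspond exactly to the expression nodes of $t$ outside the blocks. Hence the blocks correspond exactly to the instances of the suspensions and to the right-hand sides supplied by environment variables.
\item Suppose two blocks have the same head iff they come from the same expression variable. Then for every repeated expression variable $X$, there is an expression variable whose occurrences correspond exactly to the blocks that come from $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Neither a written node nor any of its ancestors carries a new symbol, so its counterpart lies outside the blocks. The two sets of nodes have the same size.

2. The occurrences of a repeated expression variable correspond to distinct blocks with a common head. These blocks come from one repeated expression variable. Thus the occurrences of repeated expression variables are mapped injectively, and by counting bijectively, to the blocks that come from such occurrences. The induced map on the set of repeated expression variables is then surjective, hence bijective.
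\end{proof}

\subsection{The lower bounds}

\begin{proposition}\label{prop:gi}
If $(s,\nabla)$ is satisfiable and has a repeated expression variable $X$, then $\Match(s,\nabla)$ is GI-hard.
\end{proposition}
\begin{proof}
Let $u_1,u_2$ be closed expressions and $h$ a new symbol. Instantiate one occurrence of $X$ in $s_0$ by $h(u_1)$ and the others by $h(u_2)$. Give each other expression variable its own new constant, and let the environment variables be empty. If $u_1\sim u_2$, this target matches. If it matches, then $u_1\sim u_2$ by Lemma~\ref{lem:marked}(2), because both expressions are closed. Now use (F3).
\end{proof}

\begin{proposition}\label{prop:np}
If $(s,\nabla)$ is satisfiable and environment-linear, and some expression variable $X$ is not connected, then $\Match(s,\nabla)$ is NP-hard.
\end{proposition}
\begin{proof}
Let $\kappa$ be the number of atoms and atom variables in $s$. Let $G$ consist of $\kappa+1$ disjoint copies of the graph to be coloured. A colouring of $G$ with at most $\kappa$ monochromatic edges is proper on some copy. Take $D$, $S$ and $u=u_G$ from Sec.~\ref{sec:gadget}, with atoms outside $M$.

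\emph{The target.} Let $O$ be the set of scopes of $X$. There is a node $z\notin O$ such that at least two components of $T-z$ meet $O$. Let $T_1$ consist of $z$ and one such component, and let $T_2$ consist of $z$ and all other components. These are subtrees of $T$, both meet $O$, and they have only $z$ in common.

Take disjoint copies $S_1,S_2$ of $S$, and for each $v\in O$ a separate copy $L_v$ of $D\setminus S$, all made of new atoms. For $v\in O\cap T_j$, let $\iota_v\colon D\to S_j\cup L_v$ be the copying map. Define $\theta$ as follows, using distinct new symbols $h,k,k_Y,k_b$.
\begin{itemize}
\item An occurrence of $X$ with scope $v$ receives $h(\iota_v\cdot u)$. Every occurrence of another expression variable $Y$ receives the constant $k_Y$.
\item The atoms of $L_v$ are \emph{placed} at $v$, and those of $S_j$ at the topmost node of $T_j$. The variable $E_w$ receives a binding $b.k_b$ for each atom $b$ placed at $w$. Atoms placed at $\rt$ remain free.
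\item If $z\neq\rt$, then $E_z$ receives one more binding. Its binder is new, and its right-hand side is $k$ applied to all atoms of $S_1\cup S_2$.
\end{itemize}
The marked target $t=s_0^\circ\theta$ can be constructed in polynomial time.

\emph{From a colouring to a match.} Let $\chi$ be a proper colouring of $G$. Put $\gamma_1=\mathit{id}$ and $\gamma_2=g_\chi$. For each $v\in T$, choose a permutation $g'_v$ that fixes $M$ and has the following property: if $v\in T_j$, it maps each copy in $S_j\cup L_v$ of an atom $a\in D$ to $\gamma_j(a)$. Here $L_v=\emptyset$ for $v\notin O$. For $v\ne z$, this prescription is clearly injective. For $v=z$, it is injective because $L_z=\emptyset$ and $S\cap g_\chi(S)=\emptyset$.

Let $v$ be the parent of $w$. Consider an atom outside $M$ that is free in the subexpression of $t$ at $w$. It is in no set $L_{v'}$, since those atoms are used only in the scope where they are placed. So it lies in some $S_j$. Then the topmost node of $T_j$ is a proper ancestor of $w$, and some node of $T_j$ is $w$ or lies below $w$. As $T_j$ is connected, it contains both $v$ and $w$. Hence $g'_v$ and $g'_w$ agree on the atom.

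Therefore $g_v=(g'_{\rt})^{-1}g'_v$ is a coherent family. For $v\in O\cap T_j$, Lemma~\ref{lem:u} gives
\[
 g'_v\cdot h(\iota_v\cdot u)\ \sim\ h(\gamma_j\cdot u)\ \sim\ h(u),
\]
so (C1) holds. No value of an expression variable has a free atom in $M$, so (C2) holds. As in the first paragraph of the proof of Lemma~\ref{lem:candidates}, $t$ matches.

\emph{From a match to a colouring.} Let $s\sigma\sim t$, and let $\nu$ be the naming from (F2). It is injective on $S_1\cup S_2$. Indeed, if $z=\rt$ these atoms are all free in $t$, and otherwise they are all free in the block with head $k$.

For $j=1,2$, choose $v_j\in O\cap T_j$. The map $\nu\iota_{v_j}$ is injective on $D$; extend it to a permutation $\mu_j$. By the injectivity of $\nu$ on $S_1\cup S_2$,
\begin{equation}\label{eq:distinct}
 \mu_1(a)\ne\mu_2(a)\qquad\text{for all } a\in S.
\end{equation}
By Lemma~\ref{lem:marked}(2), there is a variable $Y$ with two suspensions whose instantiated permutations $\pi_1,\pi_2$ satisfy
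\[
 \pi_j\cdot Y\sigma\ \sim\ h(\mu_j\cdot u)\qquad(j=1,2).
\]
The permutation $\pi=\pi_1\pi_2^{-1}$ moves only atoms of $s$ and values of its atom variables, hence at most $\kappa$ atoms. We have $\mu_1^{-1}\pi\mu_2\cdot u\sim u$. By Lemma~\ref{lem:u}, $\mu_1^{-1}\pi\mu_2$ agrees on $D$ with some $g_\chi$.

If $e$ is monochromatic under $\chi$, then $\pi(\mu_2(a_{e,0}))=\mu_1(a_{e,0})$. By \eqref{eq:distinct}, $\pi$ moves $\mu_2(a_{e,0})$. So at most $\kappa$ edges are monochromatic, and the input graph is 4-colourable.
\end{proof}

This completes the proof of Theorem~\ref{thm:trichotomy}.

\section{On garbage}\label{sec:garbage}

The targets in Proposition~\ref{prop:np} contain garbage. This is unavoidable unless $\mathrm P=\mathrm{NP}$, and we can say exactly how much is needed.

\begin{theorem}\label{thm:garbage}
For every environment-linear $(s,\nabla)$, the problem $\Match(s,\nabla)$ is in P on targets with at most one garbage binding per letrec. For $s=(\lr{E}{X},\lr{F}{X})$, it is NP-complete on targets with at most two.
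\end{theorem}
\begin{proof}
For the second claim, apply the construction of Proposition~\ref{prop:np}. Here $z=\rt$, and every atom of $L_v$ is used in the in-expression at $v$. So garbage occurs only inside the copies of $u_G$, whose letrecs have two bindings.

For the first claim, we order the bindings of every letrec of the target, working bottom-up. At the same time we compute for each subexpression the list of its free atoms in order of first occurrence. At a letrec, start with the list of the in-expression. While the list contains a binder of this letrec whose binding has not been taken, take the first such binding and append the list of its right-hand side. This takes all bindings that are not garbage. The remaining binding, if any, is taken last. Finally, remove the binders of the letrec and all repetitions from the list.

The resulting order does not depend on names or on the written order, so every correspondence preserves it. Let $u,u'$ be renamed subexpressions of the target. Comparing their ordered syntax trees either shows that $g\cdot u\sim g'\cdot u'$ fails for all $g,g'$, or produces an equivalent set of equations $g(a)=g'(a')$.

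Fix a candidate $\theta$ satisfying (C2), and let $U$ consist of $M$ and all atoms in $\theta$. Regard $g_v(a)$, for $v\in T$ and $a\in U$, as unknowns. Collect the equations from (C1), the agreements required by coherence, and $g_v(a)=g_{\rt}(a)$ for $a\in M$. Compute the equivalence relation they generate. If it identifies $g_v(a)$ and $g_v(b)$ for some $v$ and $a\neq b$, there is no suitable family. Otherwise give the class of $g_{\rt}(a)$ the value $a$, and give all other classes distinct new values. Each $g_v$ is then injective on $U$ and extends to a permutation, with $g_{\rt}$ the identity. Lemma~\ref{lem:candidates} finishes the proof.
\end{proof}

\section{Matching with repeated environment variables}\label{sec:repeated}

We now allow arbitrary patterns. An environment variable that occurs twice in one environment must be empty, so we assume that such variables have been deleted. Call a letrec \emph{loose} if an environment variable that is not repeated stands among its bindings.

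\begin{theorem}\label{thm:all}
Let $(s,\nabla)$ be satisfiable. If every open letrec is loose, the classification of Theorem~\ref{thm:trichotomy} holds. Otherwise $\Match(s,\nabla)$ is GI-hard. Hence, if GI is not in P, then $\Match(s,\nabla)$ is in P iff every open letrec is loose and no expression variable is repeated.
\end{theorem}
\begin{proof}
If every open letrec is loose, its unrepeated environment variable can absorb the bindings of the repeated ones. Deleting the latter changes neither the set of instances nor the scope tree, and Theorem~\ref{thm:trichotomy} applies.

Otherwise, let $E$ occur in a letrec $w$ that is not loose. Given closed $u_1,u_2$, build a marked target as follows, with a new atom $b$ and a new symbol $h$.
\begin{itemize}
\item The occurrence of $E$ at $w$ receives $b.h(u_1)$, and its other occurrences receive $b.h(u_2)$.
\item Each expression variable receives its own new constant.
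\item In each loose letrec, one unrepeated environment variable receives more than $|s|$ bindings, each with a new binder and its own new constant.
\item All other environment variables are empty.
\end{itemize}
If $u_1\sim u_2$, this target matches.

Conversely, fix a solution and a correspondence, and use Lemma~\ref{lem:marked}(1). A constant that occurs only once in the target cannot be supplied by a repeated variable. A letrec of the target that comes from a loose letrec has more such constants than $s$ has explicit bindings. So its counterpart is loose. By counting, loose letrecs correspond exactly to the letrecs that come from loose ones.

Call a block or an occurrence of an expression variable \emph{exposed} if it is not the entire right-hand side of a binding of such a letrec. An exposed block is supplied either by a repeated variable or by an exposed occurrence of an unrepeated expression variable. Suppose $s$ has $p$ occurrences of the latter kind. They give rise to $p$ exposed blocks with unique constants, and supplying these blocks uses up all $p$ occurrences.

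The exposed block $h(u_1)$ is therefore supplied by a repeated variable. Since it is closed, another block of the target is $\alpha$-equivalent to it. Hence $u_1\sim u_2$.
\end{proof}

\begin{example}
Both GI-completeness and NP-completeness occur when some open letrec is not loose. Matching $(\lr{E}{0},\lr{E}{0})$ amounts to a shape check and an $\alpha$-equivalence test, and is GI-complete.

In contrast, $(\lr{E}{X},\lr{E;F}{Y})$ is NP-complete even on garbage-free targets. Encode a graph $G$ by a closed letrec $t_G$, similarly to \cite[Sec.~7]{SKLVK}. It has a binding $x.0$ for each vertex, a binding $b_{xy}.(x,y)$ for each ordered pair of adjacent vertices, and the tuple of all binders as in-expression. Then $(t_H,t_G)$ matches iff the bindings of $t_H$ can be renamed injectively into bindings of $t_G$. This holds iff $H$ is isomorphic to a subgraph of $G$. So environment-linearity cannot be dropped from Theorem~\ref{thm:trichotomy}(1) or Theorem~\ref{thm:garbage}, unless $\mathrm P=\mathrm{NP}$.
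\end{example}

\section{Conclusion and future research}\label{sec:conclusion}

The NP upper bounds of \cite{SKLVK} for matching are attained by a single variable occurrence with a garbage-free target, and also by a single fixed pattern with environment variables. For a fixed environment-linear pattern, the complexity can be read off the scope tree.

Two questions remain open. For patterns with an open letrec that is not loose, we have proved GI-hardness but have not determined which are NP-complete. Also, our lower bounds for disconnected variables use capture by environment variables. It would be useful to extend the classification to patterns with the non-capture constraints of \cite{SS}.

\end{document}
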